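# A DESCENT SQP SPLITTING METHOD FOR SEPARABLE MONOTONE PROBLEMS WITH FEWER MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a square quadratic proximal (SQP) splitting method for linearly constrained variational inequalities over the nonnegative orthant, with any number of blocks. If the operators are continuous and monotone and a solution exists, the iterates converge to a solution. Under the same assumptions, we bound the number of products with the constraint matrix in terms of its singular values and of the Kolmogorov widths of its columns. With $n$ variables, columns of norm at most one, and known bounds $\|x^*\|_1\le1$, $\|\lambda^*\|\le1$ on a solution, an average of the predictors is $\varepsilon$-accurate after $O((\ln n/\varepsilon)^{2/3})$ products. The exponent falls to $2/(3+2\nu)$ if the widths decay like $i^{-\nu}$, and the method does not need to know $\nu$. For deterministic methods using $k$ products, these bounds are sharp up to a factor depending only on $\nu$, provided that $(k+2)^3\le n\le e^k$ and there are at least $2k+2$ constraints.

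**Keywords.** Variational inequalities; Monotone operator; Square quadratic proximal method; Matrix–vector complexity; Kolmogorov width.

## 1. INTRODUCTION

This paper concerns the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathbb R^{n_i}_+\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Put $n=\sum_in_i$, $A=[A_1,\dots,A_m]$ and $F(x)=(f_1(x_1),\dots,f_m(x_m))$, with $f_i(x_i)\in\partial\theta_i(x_i)$. The optimality conditions of (1.1) ask for $w^*\in\mathscr W:=\mathbb R^n_+\times\mathbb R^l$ such that

$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathscr W,\qquad w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}F(x)-A^\top\lambda\\ Ax-b\end{pmatrix}.\tag{1.2}$$

We call (1.2) SVI$_m$. In it, the $f_i$ need not be subgradients.

Bnouhachem, Ansari and Al-Homidan [4] used an SQP term to keep the predictors of an alternating direction method positive. Bnouhachem [3] gave an inexact, self-adaptive version. Its main result [3, Theorem 4.2] states that the iterates converge to a solution of SVI$_3$ when the operators are continuous and monotone and a solution exists. No rate is given.

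For logarithmic-quadratic regularization, ergodic $O(1/k)$ rates were obtained in [16] for two blocks and in [11] for several blocks. Mirror-prox [12] has the same order for Lipschitz operators. All these methods use $A$ in every iteration, so the resulting bound on the number of products with $A$ is at best $O(1/\varepsilon)$. This order cannot be improved if the data are measured only by the spectral norm of $A$ and by Euclidean radii [13, 15].

Recently, Karmarkar, O'Carroll and Sidford went below this order for games, by learning a low-rank model of the matrix. For composite games on Euclidean unit balls they need $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ products, where $S_p$ is a Schatten norm [7]. For bilinear games on a simplex and a ball they need $\varepsilon^{-2/3}$ products, up to polylogarithmic factors in the dimensions and in $1/\varepsilon$ [8]. For the latter games, Kornowski and Shamir [9] proved an error lower bound of order $k^{-3/2}(\ln nl)^{-1/2}$; see [19] for randomized lower bounds. These results on the simplex contain no nonlinear operator, and they leave logarithmic gaps.

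Our aim is to strengthen the theorem of [3] under its own assumptions. We construct a new SQP method with the following properties.

- Its iterates converge to a solution for every $m$ and every choice of its positive parameters (Theorem 4.1).
- Its number of products is bounded, for each matrix, through geometric means of singular values or of Kolmogorov widths (Theorem 4.2). Given bounds on a solution, this yields the estimates in the abstract, with no factor $\ln(1/\varepsilon)$ (Corollary 4.1).
- If $F$ is Lipschitz continuous, the same run uses $O(1/\varepsilon)$ evaluations of $F$ (Theorem 4.2).
- For every polynomial decay rate, the product bounds are optimal among deterministic methods in the ranges of dimensions stated in Theorem 5.1. This includes the power of $\ln n$.

The estimates are ergodic. They count products and evaluations, and we do not claim a smaller total arithmetic cost.

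## 2. THE PROPOSED METHOD

The Euclidean and spectral norms are denoted by $\|\cdot\|$. Roots, squares, quotients, positive parts and maxima $x\vee q$ of vectors are taken componentwise. For $r,s>0$, let $G=\operatorname{diag}(rI_n,sI_l)$ and $\|w\|_G^2=w^\top Gw$. The projection $P_{\mathscr W}(x,\lambda)=(x_+,\lambda)$ is nonexpansive in this norm.

For $x\ge0$ and $q>0$, let

$$\mathrm{KL}(x,q)=\sum_{j=1}^n\Big(x_j\ln\frac{x_j}{q_j}-x_j+q_j\Big)\ge0,\qquad 0\ln0=0.$$

This function is convex in $q$. The inequality $\mathrm{KL}(x,q/2)\ge0$ gives

$$\|q\|_1\le2\,\mathrm{KL}(x,q)+2\ln2\,\|x\|_1.\tag{2.1}$$

Let $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ be the singular values of a matrix $B$, continued by zeros. The Kolmogorov widths of the columns $a_1,\dots,a_n$ of $A$ are

$$d_i=\min_{\dim Y\le i}\ \max_j\operatorname{dist}(a_j,Y),\qquad i\ge0,$$

where $Y$ ranges over linear subspaces of $\mathbb R^l$. We use the geometric means

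$$\bar\sigma_j(B)=\Big(\prod_{i=1}^j\sigma_i(B)\Big)^{1/j},\qquad \bar d_j=\Big(\prod_{i=1}^jd_{\lfloor i/2\rfloor}\Big)^{1/j}.$$

Both are nonincreasing in $j$. Moreover, $\bar\sigma_j(A)\le\|A\|$ and $\bar d_j\le d_0=\max_i\|a_i\|$.

The following assumptions, which are those of [3], are in force throughout Sections 2–4.

**Assumption A.** Each $f_i$ is continuous and monotone on $\mathbb R_+^{n_i}$.

**Assumption B.** The solution set $\mathscr W^*$ of SVI$_m$ is nonempty.

The method works in cycles. At the start of cycle $k$ it holds a center $w^k=(x^k,\lambda^k)$, a running point $z^k\in\mathscr W$, an envelope $q^k\ge x^k$, and a subspace $U_k\subset\mathbb R^l$ with orthogonal projector $P_k$. The model of $Q$ and the SQP term are

$$Q_k(w)=\begin{pmatrix}F(x)-A^\top P_k\lambda\\ P_k(Ax-b)\end{pmatrix},$$

$$\Phi_k(w)=\tfrac12\|w-w^k\|_G^2+\mu\big\|\sqrt x-\sqrt{x^k}\big\|^2+\mu\big\|(\sqrt x-\sqrt{q^k})_+\big\|^2 .$$

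The function $\Phi_k$ is convex, is continuously differentiable for $x>0$, and attains its minimum $0$ at $w^k$.

**Algorithm 2.1.**

**Step 0.** *Initialization.* Choose $r,s,\mu,\beta_0,\gamma_0,\delta_0>0$ and $w^0$ with $x^0>0$. Set
$$z^0=w^0,\quad q^0=x^0,\quad U_0=\operatorname{span}\{\lambda^0,Ax^0-b\},\quad \gamma=\gamma_0,\quad k=0.$$
Write $\eta_k=\delta_0/((k+1)(k+2))$. Every cycle begins with $t=1$ and $z_1=z^k$.

**Step 1.** *Prediction.* Find $\tilde w_t=(\tilde x_t,\tilde\lambda_t)$, with $\tilde x_t>0$, from

$$\gamma\big[Q_k(z_t)+\beta_k^{-1}\nabla\Phi_k(\tilde w_t)\big]+G(\tilde w_t-z_t)=0,\tag{2.2}$$

and put $\xi_t=\gamma[Q_k(\tilde w_t)-Q_k(z_t)]$. If

$$\|\xi_t\|^2_{G^{-1}}\le\tfrac14\|z_t-\tilde w_t\|_G^2+2\gamma\eta_k/\beta_k\tag{2.3}$$

fails, halve $\gamma$ and repeat Step 1.

**Step 2.** *Correction.* Take the largest $\rho_t\in(0,1]$ for which $\alpha_t:=\rho_t\gamma/\beta_k$ satisfies

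$$\sum_{i\le t}\alpha_i\le1,\qquad\sum_{i\le t}\alpha_i\Phi_k(\tilde w_i)\le\delta_k.\tag{2.4}$$

Set
$$z_{t+1}=(1-\rho_t)z_t+\rho_tP_{\mathscr W}[\tilde w_t-G^{-1}\xi_t].$$
If both inequalities in (2.4) are strict, increase $t$ by one and return to Step 1.

**Step 3.** *Verification of the model.* With sums over the steps of this cycle, compute

$$\hat w^k=(\hat x^k,\hat\lambda^k)=w^k+\sum_i\alpha_i(\tilde w_i-w^k),\qquad \hat q^k=q^k+\sum_i\alpha_i(\tilde x_i-q^k)_+,$$

$$\varphi_k=\sum_i\alpha_i\Phi_k(\tilde w_i),\qquad\zeta^k=(I-P_k)(A\hat x^k-b),\qquad\hat z^k=z_{t+1}-(0,\beta_k\zeta^k/s).$$

Set $U_{k+1}=U_k+\operatorname{span}\{\zeta^k\}$. If

$$\beta_k^2\|\zeta^k\|^2\le s\varphi_k/2,\tag{2.5}$$

the cycle is *accepted*, and $(w^{k+1},z^{k+1},q^{k+1})=(\hat w^k,\hat z^k,\hat q^k)$. Otherwise it is *null*, and $(w^{k+1},z^{k+1},q^{k+1})=(w^k,z^k,q^k)$.

**Step 4.** *Adjusting.* Call an accepted cycle *full* if $\sum_i\alpha_i=1$, and *short* otherwise. In a short cycle, $\varphi_k=\delta_k$. Set

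$$(\beta_{k+1},\delta_{k+1})=\begin{cases}(2\beta_k,\delta_k)&\text{after a full cycle},\\ (\beta_k,2\delta_k)&\text{after a short cycle},\\ (\beta_k/2,\delta_k/2)&\text{after a null cycle},\end{cases}$$

and start cycle $k+1$ with the current $\gamma$.

**Remark 2.1.** System (2.2) splits into scalar equations, so the blocks can be treated in parallel. The equations for $\lambda$ are linear. The left side of the equation for a coordinate of $x$ increases continuously and strictly from $-\infty$ to $+\infty$ on $(0,\infty)$. Its unique root is obtained from one of two cubic equations in the square root of that coordinate.

By induction, for all $k$,

$$0<x^k\le q^k\le q^{k+1},\qquad z^k\in\mathbb R^n_+\times U_k,\qquad \lambda^k\in U_k,\qquad Ax^k-b\in U_k.\tag{2.6}$$

Indeed, Steps 1 and 2 keep all multipliers in $U_k$. The pair $(\hat w^k,\hat q^k)$ is a convex combination of $(w^k,q^k)$ and the pairs $(\tilde w_i,q^k\vee\tilde x_i)$. Finally, $A\hat x^k-b\in U_{k+1}$.

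We store an orthonormal basis of $U_k$, together with $A^\top u$ for each basis vector $u$. Then $Q_k$ is evaluated without access to $A$, using one value of $F$ and $O((k+1)(n+l))$ operations. Thus **the first $k$ cycles use at most $k+1$ products with $A$ and $k+2$ products with $A^\top$.**

**Remark 2.2.** Several ingredients come from earlier work.

- Steps 1 and 2 combine the SQP prediction and relaxed correction of [3, 4] with Tseng's splitting [18]. The slack in (2.3) is as in [14], and the use of a center together with a running point is as in [10].
- The principle that a step either makes progress or improves a stored model of $A$ is due to [7, 8], as is its use with local norms. A related doubling and halving rule appears in [5].
- The envelope term in $\Phi_k$ takes the place of the multi-point regularization of [8]. It provides one local norm that is valid for the whole run. It was suggested by the pathwise proof of Doob's $L\log L$ inequality [1].

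For $w=(x,\lambda)\in\mathscr W$, $w'=(x',\lambda')$ with $x'>0$, and $q>0$, define

$$\Psi(w;w',q)=\tfrac12\|w-w'\|_G^2+\tfrac\mu2\mathrm{KL}(x,x')+\tfrac\mu2\mathrm{KL}(x,q).$$

It is nonnegative and convex in $(w',q)$. The next lemma rests on a scalar inequality familiar from entropy-like proximal methods [17].

**Lemma 2.1.** *For $w\in\mathscr W$ and $\tilde w=(\tilde x,\tilde\lambda)$ with $\tilde x>0$,*

$$(w-\tilde w)^\top\nabla\Phi_k(\tilde w)\le\Psi(w;w^k,q^k)-\Psi(w;\tilde w,q^k\vee\tilde x)-\tfrac12\Phi_k(\tilde w).$$

*Proof.* For scalars $v\ge0$ and $y,p>0$, the bound $1-\sqrt{p/y}\le\frac12\ln(y/p)$ gives

$$(v-y)\big(1-\sqrt{p/y}\big)\le\tfrac v2\ln\tfrac yp-y+\sqrt{py}=\tfrac12\big[\mathrm{KL}(v,p)-\mathrm{KL}(v,y)-(\sqrt y-\sqrt p)^2\big].$$

Apply this to each coordinate of the second term of $\Phi_k$. Apply it also to those coordinates of the third term where $\tilde x$ exceeds $q^k$; the remaining coordinates contribute zero to both sides. For the first term, use

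$$(w-\tilde w)^\top G(\tilde w-w^k)=\tfrac12\|w-w^k\|_G^2-\tfrac12\|w-\tilde w\|_G^2-\tfrac12\|\tilde w-w^k\|_G^2.\qquad\square$$

Part (a) below is a determinant argument of the kind used for greedy reduced bases [6].

**Lemma 2.2.** *(a) Let $u_1,\dots,u_J$ be orthonormal and let $y_1,\dots,y_J$ be unit vectors. If $u_i^\top By_j=0$ for $i>j$ and $u_i^\top By_i>0$ for all $i$, then $\prod_iu_i^\top By_i\le\bar\sigma_J(B)^J$.*

*(b) If $p>0$ and $B=A\operatorname{diag}(\sqrt p)$, then $\bar\sigma_J(B)\le\bar d_J\sqrt{2e\|p\|_1/J}$.*

*Proof.* (a) Let $U$ and $Y$ have columns $u_i$ and $y_i$. The product equals $\det(U^\top BY)\neq0$, so $Y$ has full column rank. Write $Y=Y_0C$, where $Y_0$ has orthonormal columns and $C$ is triangular. The columns of $C$ have norm one, so $|\det C|\le1$. It remains to note that $\sigma_i(U^\top BY_0)\le\sigma_i(B)$.

(b) Let $h=\lfloor i/2\rfloor$, and let $\Pi$ project onto a subspace attaining $d_h$. By the Eckart–Young theorem,

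$$\tfrac i2\sigma_i(B)^2\le\sum_{j>h}\sigma_j(B)^2\le\sum_jp_j\|(I-\Pi)a_j\|^2\le d_h^2\|p\|_1 .$$

Multiply over $i\le J$ and use $J!\ge(J/e)^J$. $\square$

## 3. BASIC RESULTS

We first estimate one step, then one cycle, and finally the number of null cycles. Put

$$V_k(w)=\tfrac12\|z^k-w\|_G^2+\Psi(w;w^k,q^k),$$

$$E(w)=\|w-w^0\|_G^2+\mu\,\mathrm{KL}(x,x^0)+\mu\|x\|_1+\delta_0=V_0(w)+\mu\|x\|_1+\delta_0 .$$

Fix any $w^*\in\mathscr W^*$ and write $E_*=E(w^*)$. Since $Q$ is monotone,

$$(\tilde w-w^*)^\top Q(\tilde w)\ge0\qquad\forall\tilde w\in\mathscr W.\tag{3.1}$$

**Lemma 3.1.** *At step $t$ of cycle $k$, for every $w=(x,\lambda)\in\mathscr W$,*

$$\begin{aligned}&\beta_k\alpha_t\big[(\tilde w_t-w)^\top Q(\tilde w_t)+\lambda^\top(I-P_k)A(\tilde x_t-x^k)\big]\\ &\quad\le\tfrac12\|z_t-w\|_G^2-\tfrac12\|z_{t+1}-w\|_G^2-\tfrac38\rho_t\|z_t-\tilde w_t\|_G^2\\ &\qquad+\alpha_t\big[\Psi(w;w^k,q^k)-\Psi(w;\tilde w_t,q^k\vee\tilde x_t)-\tfrac12\Phi_k(\tilde w_t)+\eta_k\big].\end{aligned}\tag{3.2}$$

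*Proof.* Since $\tilde\lambda_t$ and $Ax^k-b$ lie in $U_k$, the bracket on the left equals $(\tilde w_t-w)^\top Q_k(\tilde w_t)$. Let $y=\tilde w_t-G^{-1}\xi_t$. By (2.2),
$$G(z_t-y)=\gamma[Q_k(\tilde w_t)+\beta_k^{-1}\nabla\Phi_k(\tilde w_t)].$$
By (2.3),

$$\begin{aligned}(\tilde w_t-w)^\top G(z_t-y)&=\tfrac12\|z_t-w\|_G^2-\tfrac12\|y-w\|_G^2+\tfrac12\|y-\tilde w_t\|_G^2-\tfrac12\|z_t-\tilde w_t\|_G^2\\ &\le\tfrac12\|z_t-w\|_G^2-\tfrac12\|y-w\|_G^2-\tfrac38\|z_t-\tilde w_t\|_G^2+\gamma\eta_k/\beta_k.\end{aligned}$$

Convexity and the nonexpansiveness of $P_{\mathscr W}$ give
$$\|z_{t+1}-w\|_G^2\le(1-\rho_t)\|z_t-w\|_G^2+\rho_t\|y-w\|_G^2.$$
Multiply the preceding estimate by $\rho_t$, use $\rho_t\gamma=\beta_k\alpha_t$, and apply Lemma 2.1. $\square$

**Lemma 3.2.** *Every cycle ends after finitely many evaluations of $F$.*

*Proof.* Take the inner product of (2.2) with $\tilde w_t-w^k$. Since $w^k$ minimizes $\Phi_k$, every trial predictor satisfies

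$$\|\tilde w_t-w^k\|_G\le\|z_t-w^k\|_G+\gamma_0\|Q_k(z_t)\|_{G^{-1}}.$$

The map $Q_k$ is bounded on bounded subsets of $\mathscr W$. Hence, for $z_t$ in a bounded set, the left side of (2.3) is at most a constant times $\gamma^2$. So (2.3) holds for all $\gamma$ below a positive threshold that is uniform on this set. In particular, each line search is finite.

By (2.4) and the Cauchy–Schwarz inequality, $\|\sum_{i\le t}\alpha_i(\tilde x_i-x^k)\|^2\le2\delta_k/r$. Summing (3.2) with $w=w^*$ and using (3.1), we obtain

$$\tfrac12\|z_{t+1}-w^*\|_G^2\le V_k(w^*)+\eta_k+\beta_k\|\lambda^*\|\|A\|\sqrt{2\delta_k/r}.$$

Thus $z_t$ is bounded within the cycle, and $\gamma$ is bounded away from zero there. Every step that does not end the cycle has $\rho_t=1$, so $\alpha_t=\gamma/\beta_k$. Since $\sum_t\alpha_t\le1$, there are finitely many steps. $\square$

Let $\mathcal A_k$ and $\mathcal N_k$ be the sets of accepted and null cycles among $0,\dots,k-1$. Writing $\alpha_{i,t}$ and $\tilde w_{i,t}$ for the quantities of cycle $i$, put

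$$S_k=\sum_{i\in\mathcal A_k}\varphi_i,\qquad T_k=\sum_{i\in\mathcal A_k}\sum_t\beta_i\alpha_{i,t},\qquad\bar w^k=\frac1{T_k}\sum_{i\in\mathcal A_k}\sum_t\beta_i\alpha_{i,t}\tilde w_{i,t}\quad(T_k>0).$$

For cycle $k$, let $\psi_k=\sum_t\rho_t\|z_t-\tilde w_t\|_G^2$.

**Theorem 3.1.** *If cycle $k$ is accepted, then for all $w\in\mathscr W$,*

$$\sum_t\beta_k\alpha_t(\tilde w_t-w)^\top Q(\tilde w_t)+\tfrac14\varphi_k+\tfrac38\psi_k\le V_k(w)-V_{k+1}(w)+\eta_k.\tag{3.3}$$

*Consequently, for every $k$,*

$$V_k(w^*)+\tfrac14S_k\le V_0(w^*)+\delta_0,\tag{3.4}$$

*and, whenever $T_k>0$,*

$$(\bar w^k-w)^\top Q(w)\le\frac1{T_k}\sum_{i\in\mathcal A_k}\sum_t\beta_i\alpha_{i,t}(\tilde w_{i,t}-w)^\top Q(\tilde w_{i,t})\le\frac{E(w)}{T_k}\quad\forall w\in\mathscr W.\tag{3.5}$$

*Proof.* Sum (3.2) over the cycle, and let $z'$ be the last point produced by Step 2. By (2.6), $\zeta^k=(I-P_k)A(\hat x^k-x^k)$. So the second terms on the left add up to $\beta_k\lambda^\top\zeta^k$. The multiplier of $z'$ is orthogonal to $\zeta^k$, and therefore

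$$\tfrac12\|\hat z^k-w\|_G^2=\tfrac12\|z'-w\|_G^2+\beta_k\lambda^\top\zeta^k+\frac{\beta_k^2\|\zeta^k\|^2}{2s}.$$

By (2.5), the last term is at most $\varphi_k/4$. Convexity of $\Psi(w;\cdot,\cdot)$ gives

$$\sum_t\alpha_t\big[\Psi(w;w^k,q^k)-\Psi(w;\tilde w_t,q^k\vee\tilde x_t)\big]\le\Psi(w;w^k,q^k)-\Psi(w;\hat w^k,\hat q^k).$$

These relations prove (3.3). Null cycles leave $V_k$ unchanged, and $\sum_k\eta_k=\delta_0$. Summing (3.3) gives (3.4) by (3.1), and (3.5) by the monotonicity of $Q$. $\square$

By (3.5), it remains to show that $T_k$ grows quickly.

**Lemma 3.3.** *For every $k$,*

$$\beta_k+\tfrac12\sum_{i\in\mathcal N_k}\beta_i\le\beta_0+T_k,\qquad\delta_k+\tfrac12\sum_{i\in\mathcal N_k}\delta_i\le\delta_0+S_k,\tag{3.6}$$

$$k\le3|\mathcal N_k|+\log_2\frac{5E_*(T_k+\beta_0)}{\beta_0\delta_0}.\tag{3.7}$$

*Proof.* A full cycle $i$ adds $\beta_i$ to both $\beta$ and $T$. A short cycle adds $\delta_i$ to both $\delta$ and $S$. A null cycle subtracts $\beta_i/2$ from $\beta$ and $\delta_i/2$ from $\delta$. This proves (3.6).

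The product $\beta\delta$ is doubled by an accepted cycle and divided by four by a null one. Hence $\beta_k\delta_k=2^{k-3|\mathcal N_k|}\beta_0\delta_0$. Since $\delta_0+S_k\le5E_*$ by (3.4), inequality (3.7) follows from (3.6). $\square$

**Theorem 3.2.** *If $J=|\mathcal N_k|\ge1$, then*

$$J\le\frac{4\,\bar\sigma_J(A)}{\sqrt{rs}}(T_k+\beta_0)\qquad\text{and}\qquad J^{3/2}\le\frac{60\,\bar d_J}{\mu}\sqrt{\frac{E_*}s}\,(T_k+\beta_0).\tag{3.8}$$

*Proof.* For $i\in\mathcal N_k$, put $\Delta^i=\hat x^i-x^i$. As (2.5) fails, $\zeta^i\ne0$, and so $\Delta^i\neq0$. The vectors $u_i=\zeta^i/\|\zeta^i\|$ are orthonormal, because $u_i\in U_{i+1}\cap U_i^\perp$. Since $A\Delta^j\in U_{j+1}$, for $i,j\in\mathcal N_k$ we have

$$u_i^\top A\Delta^j=0\quad(i>j),\qquad u_i^\top A\Delta^i=\|\zeta^i\|.\tag{3.9}$$

Convexity of $\Phi_i$ gives $\Phi_i(\hat w^i)\le\varphi_i\le\delta_i$. The failure of (2.5) therefore implies

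$$\beta_i^2\|\zeta^i\|^2>\frac{rs}4\|\Delta^i\|^2+\frac{s\mu}2\big\|\sqrt{\hat x^i}-\sqrt{x^i}\big\|^2.\tag{3.10}$$

Let $\bar\beta$ be the geometric mean of the $\beta_i$, $i\in\mathcal N_k$. By (3.6) and the arithmetic–geometric mean inequality,

$$J\bar\beta\le2(T_k+\beta_0).\tag{3.11}$$

Apply Lemma 2.2(a) with $B=A$ and $y_i=\Delta^i/\|\Delta^i\|$. By (3.9) and (3.10), $\bar\beta\,\bar\sigma_J(A)\ge\sqrt{rs}/2$. With (3.11), this is the first inequality of (3.8).

For the second inequality, we construct one vector of small $\ell_1$ norm that dominates all the rejected points. Let

$$h^i=\big(\sqrt{\hat x^i}-\sqrt{q^i}\big)_+^2,\qquad p=2q^k+2\sum_{i\in\mathcal N_k}h^i .$$

For $i\in\mathcal N_k$ we have $x^i\le p$ and $\hat x^i\le2q^i+2h^i\le p$. Also $\mu\|h^i\|_1\le\Phi_i(\hat w^i)\le\delta_i$. By (2.1), (3.6) and (3.4),

$$\mu\|p\|_1\le8V_k(w^*)+3\mu\|x^*\|_1+4\delta_0+4S_k\le20E_*.\tag{3.12}$$

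Since $\sqrt{\hat x^i}+\sqrt{x^i}\le2\sqrt p$, inequality (3.10) gives

$$\beta_i\|\zeta^i\|>\sqrt{s\mu/8}\;\|\Delta^i/\sqrt p\|.$$

Apply both parts of Lemma 2.2 to $B=A\operatorname{diag}(\sqrt p)$, with $y_i$ the unit vector along $\Delta^i/\sqrt p$. Using (3.12), we get

$$\sqrt{s\mu/8}\le\bar\beta\,\bar\sigma_J(B)\le\bar\beta\,\bar d_J\sqrt{\frac{40eE_*}{\mu J}} .$$

Now use (3.11) and $2\sqrt{320e}<60$. $\square$

## 4. THE CONVERGENCE OF THE PROPOSED METHOD

We begin with the convergence of the whole sequence.

**Theorem 4.1.** *Under Assumptions A and B, for every choice of the data in Step 0, the sequences $\{w^k\}$, $\{z^k\}$ and $\{\bar w^k\}$ converge to the same solution of SVI$_m$.*

*Proof.* The subspaces $U_k$ increase, so they are eventually equal to a fixed subspace $U$. From then on $\zeta^k=0$, and no cycle is null. Since $\delta_k\le5E_*$, only finitely many cycles are short. Thus all late cycles are full. It follows that $\beta_k\to\infty$, $T_k\to\infty$ and $T_k/T_{k+1}\to1/2$.

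By (3.3) and (3.1), $V_k(w)$ converges for every $w\in\mathscr W^*$, and $\varphi_k,\psi_k\to0$. Hence $\{w^k\}$ is bounded. By (2.1) and (2.6), $q^k$ increases to a finite limit $q^\infty$. Also $\frac12\|w^{k+1}-w^k\|_G^2\le\varphi_k\to0$.

For late cycles,

$$\bar w^{k+1}-w^{k+1}=\frac{T_k}{T_{k+1}}\big[(\bar w^k-w^k)+(w^k-w^{k+1})\big],$$

so $\bar w^k-w^k\to0$. Let $w^k\to w^\infty$ along an index set $\mathcal K$. By (3.5), $(w^\infty-w)^\top Q(w)\le0$ for all $w\in\mathscr W$. Replace $w$ by $w^\infty+c(w-w^\infty)$, divide by $c$ and let $c\downarrow0$. By continuity, $w^\infty\in\mathscr W^*$. By (2.6), $\lambda^\infty\in U$ and $x^\infty\le q^\infty$.

Next we show that $z^{k+1}\to w^\infty$ along $\mathcal K$. In a late cycle, $\sum_t\alpha_t=1$, and $\alpha_t\le\rho_t$ because $\beta_k\ge\gamma_0$. So some step $t(k)$ satisfies
$$\Phi_k(\tilde w_{t(k)})+\|z_{t(k)}-\tilde w_{t(k)}\|_G^2\le\varphi_k+\psi_k.$$
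Hence $z_{t(k)}-w^k\to0$.

Over $q\ge q^k$, the function $\mathrm{KL}(x^\infty,q)$ is smallest at $q=q^k\vee x^\infty$. Therefore, for $w=w^\infty$, each difference of values of $\Psi$ in (3.2) is at most

$$\chi_k:=\Psi(w^\infty;w^k,q^k)-\tfrac\mu2\mathrm{KL}(x^\infty,q^k\vee x^\infty)\ge0.$$

Moreover, $\chi_k\to0$ along $\mathcal K$. The left side of (3.2) is nonnegative at $w=w^\infty$, because $w^\infty\in\mathscr W^*$ and $(I-P_k)\lambda^\infty=0$. Summing from $t(k)$ to the end of the cycle, and recalling that $\zeta^k=0$, we obtain

$$\tfrac12\|z^{k+1}-w^\infty\|_G^2\le\tfrac12\|z_{t(k)}-w^\infty\|_G^2+\chi_k+\eta_k\to0\qquad(k\in\mathcal K).$$

Consequently $V_{k+1}(w^\infty)\to\frac\mu2\mathrm{KL}(x^\infty,q^\infty)$ along $\mathcal K$. Since $V_k(w^\infty)$ converges, this holds along the whole sequence. Thus

$$\tfrac12\|z^k-w^\infty\|_G^2+\tfrac12\|w^k-w^\infty\|_G^2\le V_k(w^\infty)-\tfrac\mu2\mathrm{KL}(x^\infty,q^k)\to0.\qquad\square$$

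The next result is the main estimate. Its first part needs no modulus of continuity of $F$.

**Theorem 4.2.** *Let Assumptions A and B hold, and let $\tau\ge\beta_0$.*

*(a) Let $j$ be a positive integer such that*

$$j\ge\frac{8\,\bar\sigma_j(A)\,\tau}{\sqrt{rs}}\qquad\text{or}\qquad j^{3/2}\ge\frac{120\,\bar d_j\,\tau}{\mu}\sqrt{\frac{E_*}s}.\tag{4.1}$$

*Then, for every $k\ge3j+\log_2\dfrac{10E_*\tau}{\beta_0\delta_0}$, we have $T_k\ge\tau$ and*

$$(\bar w^k-w)^\top Q(w)\le E(w)/\tau\qquad\forall w\in\mathscr W.$$

*(b) Suppose also that $F$ is $L_F$-Lipschitz. Put $L=L_F/r+\|A\|/\sqrt{rs}$ and $\gamma_*=\min\{\gamma_0,1/(4L)\}$. Then the number of evaluations of $F$ made until $T_k\ge\tau$ first holds, including those in null cycles, is at most*

$$\frac{48\tau}{\gamma_*}+2\log_2\frac{20E_*\tau}{\beta_0\delta_0}+\log_2\frac{\gamma_0}{\gamma_*}.$$

*Proof.* (a) Suppose that $T_k<\tau$. Then $T_k+\beta_0<2\tau$, and (3.7) gives $J:=|\mathcal N_k|>j$. Since $\bar\sigma_J(A)\le\bar\sigma_j(A)$ and $\bar d_J\le\bar d_j$, the inequalities (3.8) contradict both alternatives in (4.1). So $T_k\ge\tau$, and (3.5) applies.

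(b) Each $Q_k$ is $L$-Lipschitz from $\|\cdot\|_G$ to $\|\cdot\|_{G^{-1}}$. Hence (2.3) holds whenever $\gamma\le1/(2L)$. Thus $\gamma\ge\gamma_*$ throughout, and there are at most $\log_2(\gamma_0/\gamma_*)$ halvings.

Cycle $i$ has at most $1+\beta_i\sum_t\alpha_{i,t}/\gamma_*$ steps. By (3.6), the first $k$ cycles have at most $k+3(T_k+\beta_0)/\gamma_*$ steps. By (3.8), $|\mathcal N_k|\le(T_k+\beta_0)/\gamma_*$. With (3.7), the number of steps is therefore at most

$$\frac{6(T_k+\beta_0)}{\gamma_*}+\log_2\frac{5E_*(T_k+\beta_0)}{\beta_0\delta_0}.$$

For the first $k$ with $T_k\ge\tau$, (3.6) gives
$$T_k+\beta_0\le T_{k-1}+\beta_{k-1}+\beta_0\le2(T_{k-1}+\beta_0)<4\tau.$$
Each step costs two evaluations, and each halving costs one more. $\square$

We now choose the parameters from bounds on a solution. Let $n\ge3$, and let $D,R,\Lambda>0$ satisfy

$$\|x^*\|\le D,\qquad\|x^*\|_1\le R\le\sqrt nD,\qquad\|\lambda^*\|\le\Lambda.\tag{4.2}$$

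If only one of $D$ and $R$ is known, take $D=R$ or $R=\sqrt nD$. Set

$$x^0=\frac Rn\mathbf 1,\quad\lambda^0=0,\quad r=\frac1{D^2},\quad s=\frac1{\Lambda^2},\quad\mu=\frac1{R\ln n},\quad\delta_0=1,\quad\beta_0=\frac1\varepsilon,\tag{4.3}$$

and let $\mathscr B=\{w\in\mathscr W:\|x\|\le D,\ \|x\|_1\le R,\ \|\lambda\|\le2\Lambda\}$.

**Corollary 4.1.** *Let Assumptions A and B and (4.2) hold, let $\varepsilon>0$, and use (4.3). Let $j$ be a positive integer such that*

$$j\ge\frac{72\,\bar\sigma_j(A)D\Lambda}\varepsilon\qquad\text{or}\qquad j^{3/2}\ge\frac{3240\,\bar d_jR\Lambda\ln n}\varepsilon.$$

*Then, for all $k\ge3j+10$,*

$$\sup_{w\in\mathscr B}(\bar w^k-w)^\top Q(w)\le\varepsilon,\qquad\Lambda\|A\bar x^k-b\|\le\varepsilon.\tag{4.4}$$

*For problem (1.1), also $|\theta(\bar x^k)-\theta(x^*)|\le\varepsilon$.*

*In particular, let $M>0$ and $\nu\ge0$. With $C_\nu$ depending only on $\nu$, the number of products with $A$ and $A^\top$ needed for these conclusions is at most*

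$$C_\nu\Big[1+\Big(\frac{MR\Lambda\ln n}\varepsilon\Big)^{2/(3+2\nu)}\Big]\quad\text{if }d_i\le M(i+1)^{-\nu}\text{ for all }i\ge0,\tag{4.5}$$

$$C_\nu\Big[1+\Big(\frac{MD\Lambda}\varepsilon\Big)^{1/(1+\nu)}\Big]\quad\text{if }\sigma_i(A)\le Mi^{-\nu}\text{ for all }i\ge1.\tag{4.6}$$

*Proof.* For $w\in\mathscr B$ we have $\|x-x^0\|^2\le\|x\|^2+\|x^0\|^2\le2D^2$ and $\mathrm{KL}(x,x^0)+\|x\|_1\le R\ln n+R$. Hence $E(w)\le2+4+2+1=9$ on $\mathscr B$, and in particular $E_*\le9$. Theorem 4.2(a) with $\tau=9/\varepsilon$ gives $T_k\ge9/\varepsilon$, because $\log_2810<10$. This proves the first part of (4.4).

For $w=(x^*,\lambda)$, (1.2) gives $(\bar w^k-w)^\top Q(w)\ge(\lambda^*-\lambda)^\top(A\bar x^k-b)$. Maximizing over $\|\lambda-\lambda^*\|\le\Lambda$ proves the second part.

For problem (1.1) and $w=(x^*,\lambda)$, the subgradient inequality gives
$$\theta(\tilde x)-\theta(x^*)-\lambda^\top(A\tilde x-b)\le(\tilde w-w)^\top Q(\tilde w).$$
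Take $\lambda=0$. The second inequality in (3.5) and Jensen's inequality yield $\theta(\bar x^k)-\theta(x^*)\le\varepsilon$. On the other hand, $\theta(\bar x^k)-\theta(x^*)\ge\lambda^{*\top}(A\bar x^k-b)\ge-\varepsilon$.

Finally, by $j!\ge(j/e)^j$, the hypothesis of (4.5) gives $\bar d_j\le M(2e/j)^\nu$, and that of (4.6) gives $\bar\sigma_j(A)\le M(e/j)^\nu$. Solving for $j$ and using Remark 2.1 completes the proof. $\square$

**Remark 4.1.** Every nonzero matrix satisfies the hypothesis of (4.5) with $\nu=0$ and $M=\max_j\|a_j\|$. The parameters (4.3) use no information on $A$ or $F$, so a single run attains all applicable bounds (4.5) and (4.6).

Since $\bar\sigma_j(A)\le\|A\|_{S_p}j^{-1/p}$, the singular value estimate gives, for SVI$_m$, the Schatten exponents known for composite games [7]. If $F$ is Lipschitz and $\gamma_0\ge1/(4L)$, the same run uses
$$O\big(1+(L_FD^2+\|A\|D\Lambda)/\varepsilon\big)+\log_2(4L\gamma_0)$$
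evaluations of $F$, which is the usual extragradient order [12].

## 5. LOWER BOUNDS

In this section we show that (4.5) and (4.6) cannot be improved, even for $F\equiv0$. A *deterministic $k$-query method* knows $b$ and $F$. It makes $k$ adaptive queries $(x^t,y^t)\mapsto(Ax^t,A^\top y^t)$ at arbitrary vectors, and then returns a point $x^{k+1}$.

The chain structure below follows [9, 13], and part (b) is a variant of the classical construction [13]. In part (a) we replace the Gaussian vectors of [9] by extreme points of an asymmetric polytope, counted as in [2]. This puts the logarithm in the numerator.

**Theorem 5.1.** *Let $\nu\ge0$, $M,R,D>0$, $k\ge1$, $l\ge2k+2$ and $F\equiv0$. Fix a deterministic $k$-query method.*

*(a) If $(k+2)^3\le n\le e^k$, there are $A$ and $b$ such that $d_i\le M(i+1)^{-\nu}$ for all $i\ge0$, problem (1.2) has a solution $(x^*,0)$ with $\|x^*\|_1=R$, and*

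$$\|Ax^{k+1}-b\|\ge\frac{MR\ln n}{6(k+2)^{3/2+\nu}}.$$

*(b) If $n\ge4k+6$, there are $A$ and $b$ such that $\sigma_i(A)\le Mi^{-\nu}$ for all $i\ge1$, problem (1.2) has a solution $(x^*,0)$ with $\|x^*\|=D$, and*

$$\|Ax^{k+1}-b\|\ge\frac{MD}{3(k+2)^{1+\nu}}.$$

*Proof.* Fix constants $\kappa,c>0$, a unit vector $u_0\in\mathbb R^l$ and a vector $g_0\in\mathbb R^n$. Put $g_{-1}=0$, $y^{k+1}=0$ and $b=\kappa cu_0$. We construct

$$A=\kappa\sum_{t=0}^{k+1}u_t(g_t-g_{t-1})^\top .\tag{5.1}$$

When $(x^t,y^t)$ is produced, $1\le t\le k+1$, choose $g_t$ orthogonal to $x^1,\dots,x^t$, as specified below. Choose also a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1},y^1,\dots,y^t$. This is possible because $l\ge2k+2$.

Answer query $t$ using the terms of (5.1) with index at most $t$. The later terms contribute nothing to $Ax^t$ or $A^\top y^t$, so all answers agree with the final matrix. Its rank is at most $k+2$. Moreover,

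$$\Big(\sum_{t=0}^{k+1}u_t\Big)^\top(Ax^{k+1}-b)=\kappa g_{k+1}^\top x^{k+1}-\kappa c=-\kappa c,$$

and therefore

$$\|Ax^{k+1}-b\|\ge\kappa c/\sqrt{k+2}.\tag{5.2}$$

If $x^*\ge0$ satisfies $g_t^\top x^*=c$ for $0\le t\le k+1$, then $Ax^*=b$, and $(x^*,0)$ solves (1.2).

(a) Take
$$h=\frac{\ln n}{3(k+1)}\le\frac13,\qquad c=hR,\qquad\kappa=\frac M{2(k+2)^\nu},\qquad g_0=h\mathbf 1,\qquad I_0=\{1,\dots,n\}.$$
For $t\ge1$, let $g_t$ be an extreme point of the polytope

$$\{g\in[-1,h]^n:\ g(j)=0\text{ for }j\notin I_{t-1},\quad g\perp\mathbf 1,x^1,\dots,x^t\},$$

which contains $0$. Put $I_t=\{j:g_t(j)=h\}\subset I_{t-1}$.

At most $t+1$ coordinates of $g_t$ in $I_{t-1}$ lie strictly between $-1$ and $h$. Otherwise they could be perturbed in two opposite directions within the polytope. Since the coordinates sum to zero, at most $h(|I_t|+t+1)$ of them equal $-1$. Hence
$$|I_{t-1}|\le(1+h)(|I_t|+t+1).$$
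Iterating, we obtain

$$n\le(1+h)^{k+1}\Big(|I_{k+1}|+\sum_{t=1}^{k+1}(t+1)\Big)<n^{1/3}\big(|I_{k+1}|+(k+2)^2\big).$$

As $(k+2)^2\le n^{2/3}$, the set $I_{k+1}$ is nonempty. Let $x^*$ be $R$ times a coordinate vector with index in $I_{k+1}$. Then $g_t^\top x^*=c$ for all $t$.

For each $j$, the sequence $g_0(j),g_1(j),\dots$ equals $h$ for a while. It may then take one value in $[-1,h)$, after which it is zero. So

$$\|a_j\|^2\le\kappa^2\big(h^2+(1+h)^2+1\big)\le4\kappa^2.$$

Thus $d_i\le M(k+2)^{-\nu}\le M(i+1)^{-\nu}$ for $i\le k+1$, and $d_i=0$ for larger $i$. The claim follows from (5.2).

(b) Take $c=D/\sqrt{k+2}$ and $\kappa=M/(3(k+2)^\nu)$. Let $g_t=(v_t,-v_t,0)$, where $v_0,\dots,v_{k+1}$ are orthonormal in $\mathbb R^{2k+3}$. Each $v_t$ must satisfy at most $2k+2$ homogeneous linear conditions, so it exists.

With $v=\sum_tv_t$, the vector $x^*=c(v_+,(-v)_+,0)$ satisfies $\|x^*\|=D$ and $g_t^\top x^*=c$. Also $\|A\|\le2\sqrt2\,\kappa\le M(k+2)^{-\nu}$. Together with the bound on the rank, this gives $\sigma_i(A)\le Mi^{-\nu}$. Again (5.2) applies. $\square$

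For $k$ larger than a constant depending on $\nu$, Corollary 4.1 with a suitable $\varepsilon$ gives residuals $O(MR\ln n/k^{3/2+\nu})$ and $O(MD/k^{1+\nu})$ from $k$ products. It does so for every continuous monotone $F$, given the bounds (4.2). By Theorem 5.1, these are the optimal deterministic orders in the stated ranges of dimensions.

## 6. THE CONCLUSION

We have given an SQP splitting method that converges under the assumptions of [3] for any number of blocks. Its use of the constraint matrix adapts to the singular values of the matrix and to the widths of its columns. Given bounds on a solution, the number of products is optimal among deterministic methods for every polynomial decay rate, in the ranges of Theorem 5.1. We have not treated randomized methods, rates for the last iterate, or the exact logarithmic factor when $n<(k+2)^3$.
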